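\documentclass{ifacconf}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{natbib}

\begin{document}
\begin{frontmatter}

\title{Moving horizon parameter estimation below the sensor noise level for chaotic flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study joint state and parameter estimation for autonomous differential equations whose sampled outputs carry arbitrary noise of small amplitude $\delta$. Existing robust stability bounds for moving horizon estimation leave a parameter error proportional to $\delta$, however long the horizon is. We show that chaos can remove this error.
Suppose that the state is detectable, the parameter is approximately known, and the undisturbed trajectory accumulates on hyperbolic periodic orbits whose period gradients span the parameter space. Then a moving horizon scheme with growing horizon recovers all parameters exactly, for every noise sequence.
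For two or more parameters and most orbits of a hyperbolic basic set satisfying this condition, we determine the best guaranteed local accuracy up to constants. For a sufficiently long horizon $N$ and a process disturbance bound $\epsilon\le\delta$, it is $\delta/\sqrt N+\sqrt{\epsilon\delta/\ln(\mathrm e+N\epsilon/\delta)}+\epsilon$. The condition on the periods is necessary for this law.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The parameters of a nonlinear model must often be estimated, together with its state, from a sensor whose error is bounded but otherwise unknown. Such errors include bias, quantization, and miscalibration, and they do not average out. We ask whether a longer data record can nevertheless reduce the guaranteed parameter error, and by how much.

Moving horizon estimation (MHE) is a natural tool for this problem. \cite{SM1} proved robust exponential convergence of the joint state and parameter error under a persistence of excitation (PE) condition on pairs of trajectories, whose \textit{a priori} verification they left open. Their example is a chaotic circuit without input, in which the sensor noise is much larger than the process disturbance, and they suggest that a longer horizon would improve the estimate. Their bound does not show this, since its noise gain does not tend to zero as the horizon grows. The same holds for the extension to non-uniform excitation in \citep{SM2}. The guarantees of \cite{MKZ} need no excitation, but concern only the state. A noise floor is also familiar from worst-case identification, where the asymptotic error for stable linear systems is of the order of the noise bound \citep{Tse}. Convergence of the set of feasible parameters to a point is usually obtained by assuming that the noise keeps approaching its known bound \citep{Bai}.

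Estimation in chaotic systems has mostly been studied for random noise. Consistency results for denoising and for maximum likelihood estimation are given in \citep{Lalley} and \citep{McGoff}. \cite{HT} observed numerically that parameter errors can decay faster than the usual statistical rate. \cite{Hung} showed that structural stability limits parameter estimation for hyperbolic maps and that the folds of one-dimensional maps can help. In the noise-free setting, \cite{Shumaylov} relate chaos to uniqueness of the model, and \cite{SF} verify an integral PE condition \textit{a priori} for conservative polynomial systems.

Our approach uses a feature that distinguishes flows from maps. A perturbed hyperbolic flow reproduces the orbits of the original flow, but not their timing. This time change appears in chaotic phase synchronization \citep{BJ} and in shadowing-based sensitivity analysis \citep{Wang}. Its description by the periods of closed orbits is the basis of spectral rigidity theory \citep{GK,LMM}. We borrow this mechanism and turn it into error bounds under worst-case noise, which to our knowledge are new.

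\textit{Contribution} \ \
We consider smooth autonomous flows with detectable state and small noise.
First, we show that near a hyperbolic set the locally feasible parameters are described by a scalar phase drift, and we give necessary and sufficient conditions for feasibility (Theorem~\ref{thm:phase}).
Second, we prove exact parameter recovery under persistent worst-case sensor noise and without process disturbance (Theorem~\ref{thm:exact}). The excitation condition is a rank test on the periods of finitely many hyperbolic periodic orbits in the limit set. It can be checked offline, does not involve the sensor, and holds generically for any number of parameters if there are infinitely many such orbits. The attractor itself need not be hyperbolic.
Third, for two or more parameters and most orbits of a hyperbolic basic set, we show that the rank test leads to the error law
\begin{equation}\label{eq:law}
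\mathcal E(N):=\frac{\delta}{\sqrt N}+\sqrt{\frac{\epsilon\delta}{\ln(\mathrm e+N\epsilon/\delta)}}+\epsilon ,
\end{equation}
with matching upper and lower bounds (Theorem~\ref{thm:rate}). Except for Theorem~\ref{thm:exact}(c), the upper bounds are local in the parameter.

\textit{Notation} \ \
We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, $\|\cdot\|$ for the Euclidean norm, and $|I|$ for the length of an interval $I$. The symbols $c$ and $C$ denote positive constants that may change from line to line. They may depend on the model, the true parameter, the hyperbolic set, and, where these appear, an invariant measure and a confidence level. They never depend on $N$, $\delta$, $\epsilon$, or the signals. The notation $O(\cdot)$ is uniform in the same sense, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Problem setup}

We consider the sampled system
\begin{subequations}\label{eq:sys}
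\begin{align}
\dot x(s)&=f(x(s),\theta)+d(s),\\
y_t&=h(x(t))+v_t,
\end{align}
\end{subequations}
where $s$ is continuous time, $t$ is an integer, and the sampling period is the unit of time. The function $f:\mathbb R^n\times\mathbb R^o\to\mathbb R^n$ is $C^2$, and $h$ is $C^1$. The state and the unknown constant parameter $\theta$ lie in known compact sets $\mathbb X\subset\mathbb R^n$ and $\Theta\subset\mathbb R^o$. The measurable process disturbance and the sensor noise satisfy
\[
\|d(s)\|\le\epsilon,\quad \|v_t\|\le\delta,\quad 0\le\epsilon\le\delta,\quad 0<\delta<1,
\]
and are otherwise arbitrary. By time invariance, we identify the current estimation horizon with $[0,N]$, where $N\ge1$.

\begin{defn}[Feasible parameters]\label{def:feas}
A \emph{candidate} is a pair $(\tilde x,\tilde\theta)$, with $\tilde\theta\in\Theta$ and $\tilde x:[0,N]\to\mathbb X$ Lipschitz, such that $\|\dot{\tilde x}-f(\tilde x,\tilde\theta)\|\le\epsilon$ almost everywhere. It is \emph{feasible} if $\|y_t-h(\tilde x(t))\|\le\delta$ for all $t\in\mathbb I_{[0,N]}$. The set of parameters of feasible candidates is $\Theta_N$, and for $r\in(0,\infty]$,
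\[
R_N^r:=\sup\{\|\tilde\theta-\theta\|:\tilde\theta\in\Theta_N,\ \|\tilde\theta-\theta\|\le r\}.
\]
\end{defn}

Each element of $\Theta_N$ could have produced the data. Hence, if $\theta\pm\vartheta\in\Theta_N$, no estimator can guarantee an error below $\|\vartheta\|$ for these data.

The following standing assumption is a consequence of exponential incremental input/output-to-state stability with the parameter mismatch as an input, cf.~\citep{SM2}. It involves no excitation.

\begin{assum}[State detectability]\label{ass:det}
There are $c_0,\gamma>0$, independent of $N$ and $\epsilon$, such that any two candidates $(x,\theta)$ and $(\tilde x,\tilde\theta)$, the first with the true parameter, satisfy
\begin{align*}
\|x(s)-\tilde x(s)\|\le c_0\Big(&\mathrm e^{-\gamma s}+\|\tilde\theta-\theta\|+\epsilon\\
&+\max_{t\in\mathbb I_{[0,N]}}\|h(x(t))-h(\tilde x(t))\|\Big)
\end{align*}
for all $s\in[0,N]$.
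\end{assum}

Set $s_\delta:=\gamma^{-1}\ln(1/\delta)$. Every feasible candidate then satisfies
\begin{equation}\label{eq:state}
\|x(s)-\tilde x(s)\|\le c_0(4\delta+\|\tilde\theta-\theta\|),\quad s\in[s_\delta,N].
\end{equation}
A bound on the parameter error therefore also bounds the state error, and we concentrate on the former.

\section{Moving horizon estimation and phase drift}

The estimator solves
\begin{equation}\label{eq:MHE}
\min_{\text{candidates }(\hat x,\hat\theta)}\ \max_{t\in\mathbb I_{[0,N]}}\|y_t-h(\hat x(t))\|
\end{equation}
and returns $\hat x(N)$ and $\hat\theta$. A minimizer exists by the Arzel\`a--Ascoli theorem. Since the true trajectory has cost at most $\delta$, we have $\hat\theta\in\Theta_N$, although the scheme does not use $\delta$. Thus $\|\hat\theta-\theta\|\le R_N^r$ whenever $\Theta$ lies within distance $r$ of $\theta$. If $\delta$ is known and feasibility is imposed as a constraint, any other cost function gives the same guarantee.

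Let $\varphi^\sigma$ be the flow of $f(\cdot,\theta)$. A compact invariant set $\Lambda$ without equilibria is \emph{hyperbolic} if there is a continuous $D\varphi^\sigma$-invariant splitting
\[
\mathbb R^n=E^s(z)\oplus\mathbb Rf(z,\theta)\oplus E^u(z),\quad z\in\Lambda,
\]
such that $D\varphi^\sigma$ on $E^s$ and $D\varphi^{-\sigma}$ on $E^u$ have norm at most $C\mathrm e^{-\kappa\sigma}$ for some $\kappa>0$ and all $\sigma\ge0$, see \citep{FH}. Finite unions of hyperbolic periodic orbits are examples, whether these orbits are stable or not.

Let $p(z)$ be the vector orthogonal to $E^s(z)\oplus E^u(z)$ with $p(z)^\top f(z,\theta)=1$. On a limit cycle, this is the usual phase response curve. For an orbit $z(\sigma)=\varphi^\sigma(z(0))$ in $\Lambda$ and an interval $I$, we define
\begin{equation}\label{eq:S}
g(z):=\partial_\theta f(z,\theta)^\top p(z),\quad S(I):=\int_I g(z(\sigma))\,d\sigma .
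\end{equation}
The next lemma shows that a parameter change $\vartheta$ advances the phase by about $\vartheta^\top S(I)$.

\begin{lem}[Phase drift]\label{lem:phase}
Let $\Lambda$ be hyperbolic. There is $\varrho_0>0$ such that the following holds for every orbit $z$ in $\Lambda$ whenever $\|\vartheta\|,\epsilon,\varrho\le\varrho_0$.

(a) Let a Lipschitz curve $\tilde x$ on $J=[a,b]$ satisfy $\|\dot{\tilde x}-f(\tilde x,\theta+\vartheta)\|\le\epsilon$ and $\|\tilde x(s)-z(\bar\sigma(s))\|\le\varrho$, where $\bar\sigma$ is continuous. Then $\tilde x$ has an increasing phase function $\sigma$ with $|\sigma-\bar\sigma|\le C\varrho$ such that $I'=[\sigma(a),\sigma(b)]$ satisfies
\begin{equation}\label{eq:phase}
\big||J|-|I'|+\vartheta^\top S(I')\big|\le C\big(\varrho^2+(\epsilon+\|\vartheta\|^2)|I'|\big).
\end{equation}
The phases of two such curves with the same $\bar\sigma$, and possibly different $\vartheta$, differ by at most $C$ times the distance between the curves.

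(b) There are functions $e$ and $\lambda$ on $\mathbb R$ with $\|e\|\le C\|\vartheta\|$,
\begin{equation}\label{eq:cont}
\begin{aligned}
(z+e)'&=\lambda f(z+e,\theta+\vartheta),\\
\lambda&=1-\vartheta^\top g(z)+O(\|\vartheta\|^2).
\end{aligned}
\end{equation}
If $z$ is periodic, then $e$ and $\lambda$ have the same period.
\end{lem}

The proof is given in Appendix~\ref{app:phase}. It is essential that $\varrho$ is not multiplied by $|I'|$ in \eqref{eq:phase}.

We say that the true trajectory \emph{follows} $z|_I$ if, on some interval $[a,b]\subseteq[s_\delta,N]$, there is a continuous function $\bar\sigma$ with $I=[\bar\sigma(a),\bar\sigma(b)]$ and $\|x(s)-z(\bar\sigma(s))\|\le\sqrt\delta$. By the intermediate value theorem, it then also follows every subsegment of $z|_I$.

\begin{thm}[Feasible parameters]\label{thm:phase}
Let Assumption~\ref{ass:det} hold and let $\Lambda$ be hyperbolic. There are $r,\delta_0,C_1,c_1>0$ such that the following holds for $\delta\le\delta_0$ and every orbit $z$ in $\Lambda$.

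(a) If the true trajectory follows $z|_I$, then every $\theta+\vartheta\in\Theta_N$ with $\|\vartheta\|\le r$ satisfies
\begin{equation}\label{eq:nec}
|\vartheta^\top S(I)|\le C_1\big(\delta+\|\vartheta\|+(\epsilon+\|\vartheta\|^2)|I|\big).
\end{equation}

(b) Let $\Lambda\subset\operatorname{int}\mathbb X$, $\theta\in\operatorname{int}\Theta$, $x=z$, and $v=0$. If $\|\vartheta\|\le c_1\delta$ and
\begin{equation}\label{eq:suf}
|\vartheta^\top S(I)|+\|\vartheta\|^2|I|\le c_1(\delta+\epsilon|I|)
\end{equation}
for all intervals $I\subseteq[0,N]$, then $\theta+\vartheta\in\Theta_N$.
\end{thm}

\begin{pf}
\textbf{Part (a).} Let $(\tilde x,\theta+\vartheta)$ be feasible. By \eqref{eq:state}, the distance between $x$ and $\tilde x$ on $J=[a,b]$ is at most $\eta:=c_0(4\delta+\|\vartheta\|)$. For small $r$ and $\delta_0$, Lemma~\ref{lem:phase}(a) applies with $\varrho=\sqrt\delta+\eta$ both to $x$, with parameter change zero, and to $\tilde x$. It yields intervals $I_1$ and $I_2$ whose endpoints differ by at most $C\eta$ from each other and by at most one from those of $I$. Subtracting the two instances of \eqref{eq:phase} eliminates $|J|$ and gives
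\[
|\vartheta^\top S(I_2)|\le C\big(\eta+\delta+\eta^2+(\epsilon+\|\vartheta\|^2)(|I|+2)\big).
\]
Since $\|S(I)-S(I_2)\|\le C$ and $\epsilon\le\delta$, this implies \eqref{eq:nec}.

\textbf{Part (b).} Take $e$ and $\lambda$ from Lemma~\ref{lem:phase}(b) and set $D(\sigma):=\int_0^\sigma(\lambda-1)$. By \eqref{eq:cont}, \eqref{eq:suf}, and $\|\vartheta\|\le c_1\delta$,
\[
|D(\sigma)-D(\sigma')|\le k(\delta+\epsilon|\sigma-\sigma'|),\quad \sigma,\sigma'\in[-1,N],
\]
where $k=Cc_1$ and $C$ does not depend on $c_1\le1$. Hence
\[
\ell(\sigma):=\min_{\sigma'\in[-1,N]}\{D(\sigma')+k\epsilon|\sigma-\sigma'|\}
\]
is $k\epsilon$-Lipschitz and satisfies $0\le D-\ell\le k\delta$. For small $c_1$, the map $s(\sigma):=\sigma+D(\sigma)-\ell(\sigma)$ has derivative $\lambda-\ell'\ge1/2$, and its range contains $[0,N]$. Define $\tilde x(s(\sigma)):=z(\sigma)+e(\sigma)$. Then
\[
\dot{\tilde x}-f(\tilde x,\theta+\vartheta)=\frac{\ell'}{\lambda-\ell'}f(\tilde x,\theta+\vartheta),
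\]
which has norm at most $Cc_1\epsilon$. Moreover,
\[
\|\tilde x(s)-z(s)\|\le\|e(\sigma)\|+C|s-\sigma|\le Cc_1\delta .
\]
For small $c_1$, the pair $(\tilde x,\theta+\vartheta)$ is therefore a feasible candidate.
\end{pf}

In \eqref{eq:nec}, the sensor noise enters only once, whereas the effect of a parameter error accumulates over $I$. The next section determines how fast it accumulates.

\section{Excitation conditions in terms of periodic orbits}\label{sec:periods}

A hyperbolic periodic orbit persists under small parameter changes. By Lemma~\ref{lem:phase}(b), its period $\tau$, as a function of the parameter, has the gradient
\begin{equation}\label{eq:grad}
\nabla\tau=-S([0,\tau])
\end{equation}
at $\theta$. This vector can be computed offline from the model.

\begin{defn}[Period rank condition]\label{def:rank}
A family of hyperbolic periodic orbits satisfies the \emph{period rank condition} if the gradients of their periods span $\mathbb R^o$.
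\end{defn}

\begin{thm}[Exact recovery]\label{thm:exact}
Let Assumption~\ref{ass:det} hold and let the hyperbolic periodic orbits $z_1,\dots,z_k$, with periods $\tau_1,\dots,\tau_k$, satisfy the period rank condition. There are $r,\delta_0,L_0,C>0$ such that the following holds for $\delta\le\delta_0$.

(a) If the true trajectory follows each $z_j|_{[0,L\tau_j]}$ for an integer $L\ge L_0$, then $R_N^r\le C(\epsilon+\delta/L)$.

(b) Let $d=0$ and let the $\omega$-limit set of $x$ contain $z_1,\dots,z_k$. For the growing horizon $[0,N]$,
\begin{equation}\label{eq:exact}
\limsup_{N\to\infty}\ \sup_{v}R_N^r\le C\epsilon ,
\end{equation}
where the supremum is over all noise sequences bounded by $\delta$. In particular, for $\epsilon=0$ and $\Theta$ within distance $r$ of $\theta$, the estimate from \eqref{eq:MHE} converges to $\theta$, uniformly in the noise.

(c) Suppose in addition that no undisturbed trajectory in $\mathbb X$ with a parameter in $\Theta\setminus\{\theta\}$ reproduces the entire noise-free output of $x$. Then (b) holds with $r=\infty$ for a possibly smaller $\delta_0>0$.
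\end{thm}

\begin{pf}
(a) Let $\Lambda$ be the union of the orbits and $\bar\tau:=\max_j\tau_j$. By the rank condition, there is $c>0$ with $\max_j|\vartheta^\top\nabla\tau_j|\ge c\|\vartheta\|$ for all $\vartheta$. For $\theta+\vartheta\in\Theta_N$ with $\|\vartheta\|\le r$, \eqref{eq:nec} and \eqref{eq:grad} give
\[
cL\|\vartheta\|\le C_1\big(\delta+\|\vartheta\|+(\epsilon+\|\vartheta\|^2)L\bar\tau\big).
\]
Choosing $L_0\ge4C_1/c$ and $r\le c/(4C_1\bar\tau)$, we obtain $\|\vartheta\|\le(2C_1/c)(\delta/L+\bar\tau\epsilon)$.

(b) The trajectory comes arbitrarily close to each $z_j(0)$ at arbitrarily late times. By continuous dependence on the initial state, the hypothesis of (a) holds for any fixed $L$ once $N$ is large enough, regardless of $v$. Now let $L\to\infty$.

(c) It suffices to show that $\Theta_N$ lies within distance $r$ of $\theta$ for all small $\delta$ and large $N$. Otherwise, there are feasible candidates with $\|\tilde\theta-\theta\|\ge r$ along a sequence with $\delta\to0$ and $N\to\infty$. A subsequence converges locally uniformly to an undisturbed trajectory in $\mathbb X$ with a parameter different from $\theta$ and the same noise-free output as $x$. This is a contradiction.
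\end{pf}

The additional hypothesis in (c) is needed by every estimator, even without noise. The rank condition is generic as soon as there are enough periodic orbits.

\begin{prop}[Genericity]\label{prop:gen}
Let $f_0$ have $o$ distinct hyperbolic periodic orbits, and consider the models $f(x,\tilde\theta)=f_0(x)+G(x)(\tilde\theta-\theta)$. For every sufficiently large degree bound, the rank condition holds for all polynomial matrices $G$ outside a proper algebraic subset.
\end{prop}

\begin{pf}
By \eqref{eq:S} and \eqref{eq:grad}, $\det[\nabla\tau_1,\dots,\nabla\tau_o]$ is a polynomial in the coefficients of $G$. Let $G_*$ be a continuous matrix whose $i$-th column equals $f_0$ on the $i$-th orbit and vanishes on the others. For $G_*$, the matrix of gradients is $-\operatorname{diag}(\tau_1,\dots,\tau_o)$. The determinant is therefore nonzero for a sufficiently good polynomial approximation of $G_*$.
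\end{pf}

\begin{rem}[The role of chaos]\label{rem:chaos}
Suppose that the linearization along the true trajectory has an exponential dichotomy without a neutral direction. The fixed-point argument for Lemma~\ref{lem:phase}(b) then works with $\lambda\equiv1$. For noise-free data and interior constraints, all parameters within distance $c\delta$ remain feasible forever. This applies to exponentially stable equilibria, to driven contracting systems, and, with sums instead of integrals, to hyperbolic maps.
On a limit cycle with $\nabla\tau\ne0$, the same holds for the parameters that preserve the period, because $D$ in the proof of Theorem~\ref{thm:phase}(b) is then periodic. A limit cycle thus removes the noise floor in only one parameter direction.
\end{rem}

Long visits to a given periodic orbit are rare. Faster convergence results from the fluctuations of $S(I)$ along a typical orbit. To quantify them, let $\Lambda$ be a \emph{basic set}, that is, a locally maximal and topologically transitive hyperbolic set that is not a single orbit. Let $\mu$ be the equilibrium state of a H\"older potential on $\Lambda$, such as the physical measure of an attractor \citep{BR}. For $0<L\le T$, define
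\[
\beta_T(L):=\min\Big\{L,\sqrt{L\,(1+\ln(T/L))}\Big\}.
\]
This function is continuous and increasing, $\beta_T(L)/L$ is nonincreasing, and $\beta_T(L)\ge\sqrt L$ for $L\ge1$.

\begin{lem}[Excitation on all time scales]\label{lem:scales}
Fix $\alpha\in(0,1)$. There are $c,C>0$, $T_0\ge L_0\ge1$, and, for every $T\ge T_0$, a set $\Lambda_T\subseteq\Lambda$ with $\mu(\Lambda_T)\ge1-\alpha$ such that the following holds for $z(0)\in\Lambda_T$.

(a) If the periodic orbits in $\Lambda$ satisfy the rank condition, then for every $L\in[L_0,T]$ and every unit vector $u$ there is an interval $I\subseteq[0,T]$ with $|I|\le L$ and $|u^\top S(I)|\ge c\beta_T(L)$.

(b) If $o\ge2$, there is a unit vector $u_0$, independent of $T$ and $z$, such that $|u_0^\top S(I)|\le C\beta_T(|I|)$ for all intervals $I\subseteq[0,T]$.

Moreover, if the rank condition fails on $\Lambda$, there is a unit vector $u_1$ with $|u_1^\top S(I)|\le C$ for all orbits in $\Lambda$ and all intervals $I$.
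\end{lem}

The proof is given in Appendix~\ref{app:scales}. We can now state the error law, with $\mathcal E$ from \eqref{eq:law}.

\begin{thm}[Sharp error law]\label{thm:rate}
Let Assumption~\ref{ass:det} hold, let $\Lambda\subset\operatorname{int}\mathbb X$ be a basic set, let $\theta\in\operatorname{int}\Theta$, and fix $\mu$ and $\alpha$ as above. There are $r,\delta_0,T_0,c,C>0$ such that the following holds for $0\le\epsilon\le\delta\le\delta_0$.

(a) Let the rank condition hold on $\Lambda$. If the true trajectory follows $z|_{[0,T]}$ with $T\ge T_0$ and $z(0)\in\Lambda_T$, then $R_N^r\le C\mathcal E(T)$ for every noise sequence.

(b) Let $o\ge2$ and $N\ge T_0$. If $x=z$ with $z(0)\in\Lambda_N$ and $v=0$, then $\theta\pm c\mathcal E(N)u_0\in\Theta_N$.

(c) Let the rank condition fail on $\Lambda$. If $x$ is any orbit in $\Lambda$ and $v=0$, then $\theta\pm c\min\{\delta,\sqrt{\delta/N}\}u_1\in\Theta_N$, even for $\epsilon=0$.

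In particular, let $o\ge2$, let the rank condition hold, let $d=0$, and draw $x(0)$ from $\mu$. For each $N\ge2\max\{s_\delta,T_0\}$, with probability at least $1-2\alpha$,
\begin{equation}\label{eq:sharp}
c\,\mathcal E(N)\le\sup_v R_N^r\le C\,\mathcal E(N).
\end{equation}
\end{thm}

\begin{pf}
Set $L_*:=\min\{T,\delta/\epsilon\}\ge1$, where $\delta/0=\infty$. We first note that
\begin{equation}\label{eq:Ebeta}
\mathcal E(T)\asymp\delta/\beta_T(L_*).
\end{equation}
If $T\epsilon\le\delta$, the right-hand side is $\delta/\sqrt T$, which dominates the other terms in \eqref{eq:law}. If $\xi:=T\epsilon/\delta>1$, it is $\max\{\epsilon,\sqrt{\epsilon\delta/(1+\ln\xi)}\}$, which dominates $\delta/\sqrt T=\sqrt{\epsilon\delta/\xi}$.

\textbf{Part (a).} Let $\theta+\vartheta\in\Theta_N$ with $0<\|\vartheta\|\le r$, and set $a(L):=\|\vartheta\|\beta_T(L)$. For $L\in[L_0,T]$, Lemma~\ref{lem:scales}(a), \eqref{eq:nec}, and $\beta_T(L)\ge\sqrt L$ give
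\[
c\,a(L)\le C_1\big(\delta+a(L)/\sqrt{L_0}+\epsilon L+a(L)^2\big).
\]
Enlarge $L_0$ and $T_0$ so that $C_1/\sqrt{L_0}\le c/2$, and let $L_1:=\min\{T,L_0\delta/\epsilon\}\ge L_0$. With $K:=2C_1(1+L_0)/c$, it follows that
\begin{equation}\label{eq:boot}
a(L)\le K(\delta+a(L)^2),\quad L\in[L_0,L_1].
\end{equation}
Choose $r\le1/(2KL_0)$ and $\delta_0<1/(4K^2)$. Then $a(L_0)\le1/(2K)$. Whenever $a(L)\le1/(2K)$, \eqref{eq:boot} gives $a(L)\le2K\delta<1/(2K)$. Since $a$ is continuous, this bound persists up to $L_1$. As $L_1\ge L_*$, we conclude that $\|\vartheta\|\le2K\delta/\beta_T(L_*)$.

\textbf{Part (b).} Take $T=N$ and $E:=\delta/\beta_N(L_*)$. Then $E\le\delta$ and $E^2L_*\le\delta^2$. For $L\le L_*$, monotonicity gives $E\beta_N(L)\le\delta$ and $E^2L\le\delta^2$. For $L_*<L\le N$, we have $L_*=\delta/\epsilon$, so that $E\beta_N(L)\le\delta L/L_*=\epsilon L$ and $E^2L\le\delta\epsilon L$. By Lemma~\ref{lem:scales}(b), the vectors $\vartheta=\pm c'Eu_0$ therefore satisfy the hypotheses of Theorem~\ref{thm:phase}(b) for all sufficiently small $c'>0$.

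\textbf{Part (c).} For the stated $\vartheta$, the last claim of Lemma~\ref{lem:scales} bounds the left-hand side of \eqref{eq:suf} by $(Cc+c^2)\delta$. Theorem~\ref{thm:phase}(b) applies for small $c$.

For \eqref{eq:sharp}, apply (a) with $z(0)=x(s_\delta)$ and $T=N-s_\delta\ge N/2$, and apply (b) with $z(0)=x(0)$. Both points have law $\mu$, and $\mathcal E(T)\asymp\mathcal E(N)$. Finally, decrease $\delta_0$ so that $c\mathcal E(N)\le r$.
\end{pf}

\begin{rem}[Three regimes]
Up to $N\approx\delta/\epsilon$, the worst-case error decays like $\delta/\sqrt N$, the rate usually associated with averaging independent noise. It then stays near the geometric mean $\sqrt{\epsilon\delta}$ and improves only logarithmically. The level $\epsilon$ is reached when $\ln(N\epsilon/\delta)$ is of order $\delta/\epsilon$. Without the rank condition, part (c) with $\delta=1/N$ excludes every bound whose noise gain tends to zero as $N\to\infty$.
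\end{rem}

\begin{rem}[Scope]
The inclusion $\theta\in\Theta_N$ and Theorem~\ref{thm:phase} are deterministic. Probability only describes which orbit the plant follows. A process disturbance may steer the plant along an orbit outside $\Lambda_T$, for instance a periodic one. In that case \eqref{eq:nec} remains valid, but Theorem~\ref{thm:rate}(a) does not apply. The lower bounds concern guaranteed errors and make no claim about statistical estimators that use a known distribution of the noise or the initial state.
\end{rem}

\section{Examples}

We first consider the Lorenz system with polynomial uncertainty,
\[
\dot x=\begin{bmatrix}10(x_2-x_1)\\ 28x_1-x_2-x_1x_3\\ x_1x_2-\frac83x_3\end{bmatrix}+G(x)\theta+d,
\]
with true parameter $\theta=0$. Only $x_1$ is measured, with sampling period $\Delta$ before time is rescaled. Let $\mathbb X$ contain a trapping region of the attractor.

For two candidates, let $V$ be the norm of the difference in $(x_2,x_3)$, let $e_1$ be the difference in $x_1$, and let $Y$ be the largest sampled value of $|e_1|$. Set $b:=\|\tilde\theta-\theta\|+\epsilon$. The skew-symmetric terms cancel in the derivative of $V^2$, so that
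\begin{align*}
\dot V&\le-V+C|e_1|+Cb,\\
|e_1(s)|&\le Y+10\Delta\sup_{[s-\Delta,s]\cap[0,\infty)}V+C\Delta b .
\end{align*}
For $10C\Delta<1$, Halanay's inequality yields Assumption~\ref{ass:det}.
The Lorenz attractor contains infinitely many hyperbolic periodic orbits, and it is the $\omega$-limit set of almost every undisturbed trajectory in its basin \citep{Tucker,AP}. Hence Proposition~\ref{prop:gen} and Theorem~\ref{thm:exact}(b) apply for any $o$ and almost every polynomial $G$ of sufficiently high degree. For $d=0$, $\epsilon=0$, small $\Theta$, and almost every initial state in the trapping region, all $o$ parameters are recovered exactly from one sensor with small worst-case noise. The attractor contains an equilibrium, so Theorem~\ref{thm:rate} does not give a rate in this case.

The differential equation behind the Chua circuit in \citep{SM1} also satisfies Assumption~\ref{ass:det} for fast sampling, since its unmeasured subsystem is linear and Hurwitz. With one unknown coefficient, Theorem~\ref{thm:exact} requires a single hyperbolic periodic orbit in the limit set whose period depends on that coefficient to first order. We have not verified this condition for the circuit.

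For an example in which the rank condition needs no genericity, consider unit-speed geodesics on a closed, negatively curved surface. Multiply the metric by $\exp(2\sum_i\theta_i\phi_i)$, where $\phi_1,\dots,\phi_o$ are smooth and linearly independent and the true parameter is zero. Identify the unit tangent bundles by rescaling, embed them in $\mathbb R^n$ as a normally attracting invariant manifold, and let $h(x)=x$. This manifold is a basic set, the Liouville measure is an equilibrium state, and Assumption~\ref{ass:det} follows from Gronwall's inequality.
The derivative of the length of a closed geodesic in direction $\vartheta$ is the integral of $\sum_i\vartheta_i\phi_i$ along it. A smooth function that integrates to zero along all closed geodesics of such a surface vanishes \citep{GK}. The rank condition therefore holds, and \eqref{eq:sharp} applies for every $o\ge2$.

\section{Conclusion}

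For flows with detectable state and small noise, the periods of hyperbolic periodic orbits provide an offline excitation condition. If the undisturbed trajectory accumulates on these orbits, moving horizon estimation with growing horizon locally recovers the parameters exactly under worst-case sensor noise. On hyperbolic basic sets, the condition is necessary for a vanishing noise gain, and for two or more parameters it gives the sharp law \eqref{eq:law} along most orbits. Rates on non-uniformly hyperbolic attractors, the distribution of the followed orbit under process disturbances, and the efficient solution of the nonconvex problem \eqref{eq:MHE} remain open.

\appendix

\section{Proof of Lemma~\ref{lem:phase}}\label{app:phase}

\begin{pf}
Abbreviate $f=f(z(\sigma),\theta)$, $A=\partial_xf(z(\sigma),\theta)$, and $p=p(z(\sigma))$. These are uniformly bounded, and invariance of the splitting gives $p'=-A^\top p$. Let $\Phi$ be the transition matrix of $e'=Ae$, and let $P^s,P^u$ be the projections of the splitting. The kernel
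\[
\mathcal G(\sigma,\sigma'):=\begin{cases}\Phi(\sigma,\sigma')P^s(\sigma'),&\sigma\ge\sigma',\\ -\Phi(\sigma,\sigma')P^u(\sigma'),&\sigma<\sigma'\end{cases}
\]
satisfies $\|\mathcal G(\sigma,\sigma')\|\le C\mathrm e^{-\kappa|\sigma-\sigma'|}$. For small vectors $e$ and $q$, define
\begin{equation}\label{eq:lw}
\begin{aligned}
\lambda&:=1-\frac{p^\top q}{1+p^\top(Ae+q)},\\
w&:=\lambda q+(\lambda-1)(f+Ae).
\end{aligned}
\end{equation}
Then $p^\top w=0$, $\|w\|\le C\|q\|$, and
\begin{equation}\label{eq:id}
\lambda(f+Ae+q)=f+Ae+w .
\end{equation}

\textbf{Part (a).} The function $\sigma\mapsto p(z(\sigma))^\top(\xi-z(\sigma))$ has derivative $-1-p^\top A(\xi-z(\sigma))$. If $\|\xi-z(\bar\sigma)\|\le\varrho\le\varrho_0$, this derivative lies in $[-3/2,-1/2]$ on an interval of fixed small radius around $\bar\sigma$. The function therefore has exactly one zero in this interval. The zero is within $C\varrho$ of $\bar\sigma$ and depends on $\xi$ in a $C^1$ and uniformly Lipschitz manner. Taking $\xi=\tilde x(s)$ defines a Lipschitz function $\sigma(s)$ and proves the claim on two curves.

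Let $e:=\tilde x-z(\sigma)$, so that $p^\top e=0$ and $\|e\|\le C\varrho$. Taylor's formula gives
\begin{equation}\label{eq:q}
q:=\dot{\tilde x}-f-Ae=\partial_\theta f\,\vartheta+O(\epsilon+\|e\|^2+\|\vartheta\|^2).
\end{equation}
Differentiating $p^\top e=0$ yields
\[
\dot\sigma\,(1+p^\top Ae)=1+p^\top(Ae+q).
\]
Thus $\dot\sigma\in[1/2,2]$, and we may use $\sigma$ as the independent variable. Then $ds/d\sigma=\lambda$, and \eqref{eq:id} gives $e'=Ae+w$. Both $e$ and $w$ lie in $E^s\oplus E^u$. On $I'=[\sigma_0,\sigma_1]$, variation of constants gives
\begin{align*}
e(\sigma)={}&\Phi(\sigma,\sigma_0)P^se(\sigma_0)+\Phi(\sigma,\sigma_1)P^ue(\sigma_1)\\
&+\int_{I'}\mathcal G(\sigma,\sigma')w(\sigma')\,d\sigma' .
\end{align*}
By Young's convolution inequality and \eqref{eq:q}, the norm of $e$ in $L^2(I')$ satisfies
\[
\|e\|_{L^2}\le C\varrho+C\varrho\|e\|_{L^2}+C(\epsilon+\|\vartheta\|)|I'|^{1/2}.
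\]
For small $\varrho_0$, the second term can be absorbed, so that
\begin{equation}\label{eq:L2}
\|e\|_{L^2}^2\le C\big(\varrho^2+(\epsilon^2+\|\vartheta\|^2)|I'|\big).
\end{equation}
From \eqref{eq:lw} and \eqref{eq:q}, we obtain
\begin{equation}\label{eq:lam}
\lambda=1-\vartheta^\top g(z)+O(\epsilon+\|e\|^2+\|\vartheta\|^2).
\end{equation}
Since $\int_{I'}\lambda=|J|$, integrating \eqref{eq:lam} and using \eqref{eq:L2} proves \eqref{eq:phase}.

\textbf{Part (b).} Use \eqref{eq:lw} with $q(\sigma,e):=f(z+e,\theta+\vartheta)-f-Ae$. Then $w(\sigma,0)=O(\|\vartheta\|)$ and $\partial_ew=O(\|e\|+\|\vartheta\|)$. For small $\vartheta$, the map
\[
e\mapsto\int_{\mathbb R}\mathcal G(\cdot,\sigma')\,w(\sigma',e(\sigma'))\,d\sigma'
\]
is therefore a contraction of a ball of radius $C\|\vartheta\|$ in the space of bounded continuous functions. Since $p^\top w=0$, its fixed point solves $e'=Ae+w$. Now \eqref{eq:id} and \eqref{eq:lam}, with $\epsilon=0$, give \eqref{eq:cont}. Periodicity follows from uniqueness of the fixed point.
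\end{pf}

\section{Proof of Lemma~\ref{lem:scales}}\label{app:scales}

We use the following classical facts. The splitting, and hence $g$, is H\"older continuous \citep{FH}. The flow on $\Lambda$ is a H\"older factor of a suspension over a mixing subshift of finite type with a positive H\"older roof function. Under this coding, $\mu$ is the image of the suspension of a Gibbs measure $\nu$ \citep{Bowen73,BR}. The law of the symbol sequence under the suspended measure has a bounded density with respect to $\nu$.

Let $\Psi$ be the integral of $g$ over the orbit piece that corresponds to the current symbol. It is a H\"older function of the symbol sequence. Write $m:=\int\Psi\,d\nu$, and let $\Psi_\ell$ be its sum over $\ell$ consecutive shifts. The following properties are standard \citep{Bowen75,PP}.
\begin{itemize}
\item[(G1)] There is $k_0$ such that $\nu(B\mid A)\ge\nu(B)/2$ whenever $A$ and $B$ are unions of nonempty cylinders and the coordinates of $B$ lie more than $k_0$ places after those of $A$.
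\item[(G2)] $Z_\ell:=(\Psi_\ell-\ell m)/\sqrt\ell$ converges in law to a centered Gaussian with some covariance $\Sigma$. Moreover, $u^\top\Sigma u=0$ if and only if $u^\top(\Psi-m)$ is a H\"older coboundary.
\item[(G3)] A H\"older function with zero mean is a bounded coboundary plus a bounded reverse martingale difference.
\item[(G4)] A H\"older function whose sums over all periodic orbits vanish is a H\"older coboundary (Liv\v{s}ic's theorem).
\end{itemize}

\begin{pf}
If $u^\top\Psi$ is a coboundary, then $u^\top S(I)$ is bounded over all orbits and intervals, so $u^\top\nabla\tau=0$ for every periodic orbit by \eqref{eq:grad}. Conversely, if all these gradients are orthogonal to $u$, then $u^\top\Psi$ is a coboundary by (G4). This proves the last claim of the lemma.

A window of $k$ symbols corresponds to a time interval of length $\asymp k$, and incomplete pieces at the ends of an interval contribute $O(1)$ to $S$. Changing $L$ and $T$ by bounded factors changes $\beta_T(L)$ by a bounded factor. It therefore suffices to prove (a) and (b) for windows among $M\asymp T$ consecutive symbols, with $\beta_M(k)$ in place of $\beta_T(L)$, outside a set of arbitrarily small $\nu$-measure.

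\textbf{Part (a), good blocks.} Changing the sign of $u$ if necessary, we work on $\mathcal H:=\{u:\|u\|=1,\ u^\top m\ge0\}$. Fix $u_*\in\mathcal H$.

If $u_*^\top\Sigma u_*>0$, the open set $\{Z:u_*^\top Z>2,\ \|Z\|<R\}$ has positive Gaussian measure for large $R$. When $Z_\ell$ lies in this set, $u^\top\Psi_\ell\ge\sqrt\ell$ for all $u\in\mathcal H$ within $1/R$ of $u_*$.

If $u_*^\top\Sigma u_*=0$, then $u_*^\top m>0$ by (G2) and the rank condition. In this case, $\|Z_\ell\|<1$ implies $u^\top\Psi_\ell\ge\sqrt\ell$ for all $u$ near $u_*$ and all large $\ell$, and the unit ball has positive Gaussian measure.

By compactness and (G2), finitely many sets $U$ cover $\mathcal H$, and there is $q\in(0,1/2)$ such that
\begin{equation}\label{eq:good}
\nu\{u^\top\Psi_\ell\ge\sqrt\ell\text{ for all }u\in U\}\ge2q
\end{equation}
for each $U$ and all large $\ell$. Fix $U$. Call a block of $b=k_0+\ell$ symbols \emph{good} if its last $\ell$ symbols define a cylinder that meets the event in \eqref{eq:good}. By H\"older continuity, $\Psi_\ell$ varies by at most a constant on such a cylinder. Hence there is $b_0$ such that, for $b\ge b_0$, the sum of $u^\top\Psi$ over a good block is at least $\sqrt b/2$ for all $u\in U$. By (G1), a block is good with conditional probability at least $q$, given the preceding symbols.

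\textbf{Part (a), runs of good blocks.} Let $j_0\ge2\log_2(1/q)$. For $j\ge j_0$ with $k_j:=\lfloor2^{-j}M\rfloor\ge b_0$, set
\[
a_j:=\min\Big\{\Big\lfloor\frac{k_j}{b_0}\Big\rfloor,\Big\lfloor\frac{j}{2\log_2(1/q)}\Big\rfloor\Big\}\ge1,
\]
and use blocks of length $\lfloor k_j/a_j\rfloor\ge b_0$. There are $2^j$ disjoint windows of $k_j$ symbols. Each begins with $a_j$ good blocks with conditional probability at least $q^{a_j}\ge2^{-j/2}$. The probability that none of them does is at most
\[
(1-2^{-j/2})^{2^j}\le\exp(-2^{j/2}).
\]
The sum of these probabilities over all $j\ge j_0$ and all $U$ is as small as we wish if $j_0$ is large. Outside this exceptional event, for each $j$ and each $u\in\mathcal H$, some run of at most $k_j$ symbols has sum at least
\[
\tfrac12a_j\lfloor k_j/a_j\rfloor^{1/2}\ge\tfrac14\sqrt{a_jk_j}\ge c\beta_M(k_j).
\]
Finally, if $M$ is large, every $k\in[2b_0,M]$ admits such an index $j$ with $2^{-j_0-1}k\le k_j\le k$. This proves (a).

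\textbf{Part (b).} Choose a unit vector $u_0\perp m$, which exists since $o\ge2$. By (G3) and the maximal Azuma--Hoeffding inequality,
\[
\nu\Big\{\max_{i\le k}|u_0^\top\Psi_i|>a\sqrt k\Big\}\le C\exp(-ca^2)
\]
for all $k\ge1$ and $a>0$. Enlarge $M$ to a power of two. For each $j\in\mathbb I_{[0,\log_2M]}$, apply this bound with $a=R\sqrt{j+1}$ to the $2^j$ aligned blocks of length $k=2^{-j}M$. The total failure probability is at most $C\sum_{j\ge0}2^j\exp(-cR^2(j+1))$, which tends to zero as $R\to\infty$.

A window of at most $k$ symbols meets at most two of these blocks. Outside the exceptional event, its sum is therefore at most $4R\sqrt{k(j+1)}$ in absolute value. Choosing the smallest admissible $k$ for each window and combining this with the trivial bound $\|S(I)\|\le C|I|$, which also covers $|I|\le1$, proves (b).
\end{pf}

\end{document}
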